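# The exact tradeoff between accuracy and monotonicity in estimating the optimal treatment value

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far an accurate estimate of the optimal treatment value must be able to fall when observed outcomes improve. The data are $n$ independent observations with $d\ge2$ covariate cells, binary treatments, binary outcomes, and unknown propensities in $[\epsilon,1-\epsilon]$, where $0<\epsilon\le1/2$ is known. Put
$$b=\sqrt{\frac{d}{8\pi n\epsilon(1-\epsilon)}}.$$
Fix $\rho\ge0$, and allow an estimator to fall by at most $\rho b$ when any number of failures become successes. Along every sequence with $d\to\infty$ and $d/(n\epsilon)\to0$, the minimax root mean squared error under this constraint is $\{(1-\rho)_+/2+o(1)\}b$. At $\rho=0$, a recentered plug-in estimator attains it. Suppose instead that one improved outcome may lower the estimate by at most $\gamma/(n\epsilon)$. Then the minimax squared-error risk has order
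$$\min\Big\{1,\frac{d}{n\epsilon\log(e+\min\{\gamma,d\})}\Big\}$$
for all $n,d,\epsilon$ and $\gamma\ge0$, with universal constants. The lower bounds construct two random populations and couple their samples so that the population with the larger expected value has weakly worse outcomes for every unit.

## 1 Introduction

The optimal treatment value averages, over covariate cells, the success probability of the better treatment. It cannot fall when a success probability rises. The plug-in estimator has the corresponding sample property: changing a recorded failure to a success never lowers it. We call such estimators *monotone*.

The source paper [S, Theorem 1] shows that the unrestricted minimax risk has order $\min\{1,d/[n\epsilon\log(ed)]\}$, which improves on the plug-in scale $d/(n\epsilon)$. We ask how much monotonicity must be given up to obtain this improvement. We measure the loss in two ways.

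The first measure is the largest fall caused by improving any set of outcomes. When $d\to\infty$ and $d/(n\epsilon)\to0$, Theorem 1 shows that the efficient frontier is the line segment
$$2\times(\text{worst-case root mean squared error})+(\text{largest fall})=(1+o(1))\,b .$$
The constants are the same along every overlap path. At one end, the best monotone estimator has risk asymptotic to $d/[32\pi n\epsilon(1-\epsilon)]$. At the other, every rate-optimal estimator can be lowered, by better outcomes alone, by at least a constant times $\sqrt{\log d}$ times its own root risk.

The second measure is the largest fall caused by improving one outcome. Its natural unit is $1/(n\epsilon)$, the largest inverse-propensity weight of an observation. Theorem 2 shows that permitting $\gamma$ such units reduces the scale $d/(n\epsilon)$ by a factor of order $\log(e+\min\{\gamma,d\})$, and by no more. This result is nonasymptotic. It covers the regime $n\epsilon<d$, where a typical cell may contain no unit from the rare arm.

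Both tradeoffs are present without confounding. At $\epsilon=1/2$ the model is a balanced randomized trial, and each population arm mean has an unbiased monotone estimator with variance at most $1/n$. The difficulty there comes from the cellwise maximum.

The lower bounds use *ordered couplings* (Theorem 4). Moment matching makes two samples nearly indistinguishable. Our samples may be easy to distinguish, but they are ordered unit by unit while the expected population values are ordered the opposite way. The sample ordering must be exact, because a monotone estimator may react very strongly to rare configurations.

Sections 2–6 give related work, the model, the frontiers, the estimators, and open questions. The appendices contain the proofs.

## 2 Related work

The closest work is [S], which supplies the model and the unrestricted rate and extends the fixed-overlap result of Archive [2026]. We use one result from it: for a universal $c>0$, every estimator has worst-case risk at least
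$$c\min\{1,d/[n\epsilon\log(ed)]\}\qquad(n\ge1,\ d\ge2,\ 0<\epsilon\le1/2). \tag{1}$$
It is needed only for the range $\gamma>d$ of Theorem 2.

Koch et al. [2026, Theorem 2] estimate the optimal value in a Gaussian model with bounded signals. That work and [S] build on approximation methods for nonsmooth functionals [Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018]. These results place no order constraint on the estimator.

Estimation of the larger of two location parameters goes back to Blumenthal and Cohen [1968]. Hirano and Porter [2012] show that such nondifferentiable targets have no locally asymptotically unbiased estimator. In testing, the min test is optimal among monotone tests [Laska and Meisner, 1989], and more powerful nonmonotone tests have been criticized for their behavior [Perlman and Wu, 1999]. Our results quantify a similar tension in estimation.

Acharya et al. [2018] tune the degree of polynomial estimators to control their sensitivity to one record. They prove privacy lower bounds by couplings with small Hamming distance. Iverson et al. [2026] prove sensitivity lower bounds for mean estimation. Those constraints are two-sided, whereas ours leave upward changes unrestricted.

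Several tools are borrowed. Lemma 1 uses a deconvolution kernel [Stefanski and Carroll, 1990], in a form close to the filtered phase-space functions of Kiesel and Vogel [2010]. Lemma 3 is an instance of the norm formula for Toeplitz operators with plane-wave symbols [Berger and Coburn, 1986], and we include a proof. We also use the finite form of Strassen's [1965] theorem. It says that two laws on a finite partially ordered set admit a coupling with $S\le S'$ if $\Pr(S\in A)\le\Pr(S'\in A)$ for every upper set $A$.

## 3 Observational model and outcome order

The letters $c,C$ denote positive universal constants that may change from line to line. We always assume $n\ge1$, $d\ge2$, and $0<\epsilon\le1/2$.

### 3.1 Observed experiment and loss

**Definition 1** (Model, target, and risk). For a law $P$ of $(X,A,Y)$ on $[d]\times\{0,1\}^2$, write
$$p_x=P(X=x),\qquad \pi_x=P(A=1\mid X=x),\qquad \mu_{ax}=P(Y=1\mid A=a,X=x).$$
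The class $\mathcal D$ consists of the laws with $\epsilon\le\pi_x\le1-\epsilon$ whenever $p_x>0$. The sample $O$ has law $P^{\otimes n}$. For a real function $V$ of the sample, put
$$\Psi(P)=\sum_{x:p_x>0}p_x\max_a\mu_{ax},\qquad \operatorname{Risk}(V)=\sup_{P\in\mathcal D}E_P\{V(O)-\Psi(P)\}^2 .$$

### 3.2 Reversals and ordered couplings

**Definition 2** (Reversals). Write $o\preceq o'$ if the two samples have the same covariates and treatments and $y_i\le y_i'$ for every $i$. Put
$$\operatorname{Rev}(V)=\max_{o\preceq o'}\{V(o)-V(o')\}.$$
Let $\operatorname{Rev}_1(V)$ be the same maximum over pairs that differ in at most one outcome. The constrained minimax risks are
$$\mathfrak R^{\rm tot}(s)=\inf_{\operatorname{Rev}(V)\le s}\operatorname{Risk}(V),\qquad \mathfrak R^{\rm one}(\gamma)=\inf_{\operatorname{Rev}_1(V)\le\gamma/(n\epsilon)}\operatorname{Risk}(V).$$

Each reversal is zero exactly when $V$ is monotone. Neither restricts how $V$ depends on covariates and treatments.

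**Definition 3** (Ordered coupling). An ordered coupling is a random quadruple $(P,P',O,O')$ satisfying:

- **(Laws.)** $P,P'\in\mathcal D$.
- **(Sampling.)** Given $P$, the sample $O$ has law $P^{\otimes n}$. Given $P'$, the sample $O'$ has law $P'^{\otimes n}$.
- **(Order.)** $O\preceq O'$ almost surely.

Its *gap* is $G=E\Psi(P)-E\Psi(P')$. Its *cost* $K$ is the expected number of outcomes on which $O$ and $O'$ differ.

Absolute bias is at most root risk. Changing outcomes one at a time, we therefore have, for every $V$,
$$G-2\sqrt{\operatorname{Risk}(V)}\le E\{V(O)-V(O')\}\le\min\{\operatorname{Rev}(V),\,K\operatorname{Rev}_1(V)\}. \tag{2}$$

## 4 Minimax frontiers and consistency

Recall that $b^2=d/[8\pi n\epsilon(1-\epsilon)]$.

**Theorem 1** (Exact frontier for total reversal). Fix $\rho\ge0$, and consider any sequence of parameters satisfying:

- **(Growing alphabet.)** $d\to\infty$.
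- **(Rare-arm sample size.)** $d/(n\epsilon)\to0$.

Then
$$\frac{\mathfrak R^{\rm tot}(\rho b)}{b^2}\longrightarrow\frac{(1-\rho)_+^2}{4}.$$
For $\rho=0$, the limit is attained by Algorithm 1.

The mechanism is the winner's curse. If the losing arm of a cell improves until it nearly ties the winner, the data suggest that the winner was lucky, and an accurate estimator lowers its assessment of the cell. The theorem identifies exactly how much lowering each level of accuracy requires.

**Theorem 2** (Uniform frontier for single-outcome reversal). There are universal constants $0<c\le C$ such that, for all $n\ge1$, $d\ge2$, $0<\epsilon\le1/2$, and $\gamma\ge0$,
$$c\min\Big\{1,\frac d{n\epsilon\ell}\Big\}\le\mathfrak R^{\rm one}(\gamma)\le C\min\Big\{1,\frac d{n\epsilon\ell}\Big\},\qquad \ell=\log(e+\min\{\gamma,d\}).$$
The lower bound remains valid if only changes to treated outcomes are constrained.

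**Corollary 1** (Consistency and forced reversals). Along sequences of parameters and estimators:

1. Uniform mean-square consistency with $\operatorname{Rev}_1\le\gamma/(n\epsilon)$ is possible exactly when $d/(n\epsilon\ell)\to0$.
2. Under the conditions of Theorem 1, $\operatorname{Risk}(V)=o(d/(n\epsilon))$ implies $\operatorname{Rev}(V)\ge(1-o(1))b$.
3. Suppose $d\to\infty$ and $\operatorname{Risk}(V)\le C_0d/[n\epsilon\log(ed)]\to0$. Then eventually $\operatorname{Rev}_1(V)\ge d^{c'}/(n\epsilon)$, where $c'>0$ depends only on $C_0$.

Parts 2 and 3 apply to the armwise factorial estimator of [S] in their respective regimes.

## 5 Attaining estimators

**Algorithm 1** (Recentered plug-in estimator). Let $N_x$ be the number of units in cell $x$, and $N_{ax}$ the number of these in arm $a$. Let $\hat\mu_{ax}$ be the corresponding success fraction, taken to be zero if $N_{ax}=0$. Put
$$v_x=\frac1{N_{0x}+1}+\frac1{N_{1x}+1},\qquad \hat b=\sum_x\frac{N_x}n\sqrt{\frac{v_x}{8\pi}},$$
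$$V^{\rm pl}=\sum_x\frac{N_x}n\max_a\hat\mu_{ax},\qquad V^{\rm mon}=V^{\rm pl}-\frac{\hat b}2 .$$

The correction does not involve outcomes, so $V^{\rm mon}$ is monotone. It also does not use $\epsilon$.

For the second estimator, identify $\mathbb C$ with $\mathbb R^2$ and write $\hat f(\xi)=\int f(z)e^{-i\xi\cdot z}dz$. Fix a radial Schwartz probability density $k$ with $\hat k$ supported in the unit disc. One such density is the normalized square of the inverse transform of a real radial bump supported in the disc of radius $1/2$.

**Algorithm 2** (Deconvolution estimator). Let $n\ge2$ and $\omega\ge1$. Define $H_\omega$ by $\hat H_\omega(\xi)=e^{|\xi|^2/4}\hat k(\xi/\omega)$. For $z=(z_{ay})\in\mathbb C^4$, put $|z_a|^2=|z_{a0}|^2+|z_{a1}|^2$ and
$$\Phi(z)=\max_a\frac{|z_{a1}|^2}{|z_a|^2+\omega^{-2}},\qquad \Phi_\omega=\Phi*H_\omega^{\otimes4}.$$
For four counts $N=(N_{ay})$, define
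$$T(N)=E\,\Phi_\omega\big((\sqrt{\Gamma_{ay}})_{a,y}\big),$$
where the $\Gamma_{ay}$ are independent gamma variables with shapes $N_{ay}+1$ and unit scale.

Let $\hat p_x$ be the cell frequencies among the first $n_1=\lfloor n/2\rfloor$ units. Draw $M\sim\operatorname{Pois}(n/8)$ independently. If $M>n-n_1$, output zero. Otherwise let $\mathbf N_x=(N_{ay,x})$ be the counts of cell $x$ among the next $M$ units, and output the projection onto $[0,1]$ of
$$\sum_x\min\{\hat p_x,c_x\}\,T(\mathbf N_x),\qquad c_x=\frac{B\,(1+\min_aN_{a\cdot,x})}{n\epsilon}.$$
Here a dot denotes summation over $y$, and $B=32\Lambda^2\omega^2$ with $\Lambda$ from Lemma 1. The estimator $V_\omega$ is the average of this output over $M$.

The gamma variables turn each Poisson count exactly into the modulus of a complex Gaussian observation. One kernel therefore serves all intensities, and no pilot localization is needed.

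**Theorem 3** (Risk and reversal bounds).

**(a)** For all parameters, $\operatorname{Risk}(V^{\rm mon})\le Cd/(n\epsilon)$. Under the conditions of Theorem 1,
$$\sup_{P\in\mathcal D}E_P\big(|V^{\rm mon}-\Psi(P)|-b/2\big)_+^2=o(b^2).$$

**(b)** There is a universal $C_1$ such that, for $n\ge2$ and $\omega\ge1$, changing one outcome changes $V_\omega$ by at most $e^{C_1\omega^2}/(n\epsilon)$ in absolute value, and
$$\operatorname{Risk}(V_\omega)\le\frac{Cd}{n\epsilon\omega^2}+\frac{e^{C_1\omega^2}}{n\epsilon}.$$

Intermediate points of the frontier in Theorem 1 are attained by projecting $V_\omega$ onto an interval centered at $V^{\rm mon}$.

## 6 Discussion and open questions

The forced reversals are not confined to samples that the model would almost never produce. Inequality (2) bounds an *expected* fall between two samples, each drawn from an admissible law.

The constraint also changes which problems can be solved. Suppose $d/\log d\ll n\epsilon\lesssim d$ with $d\to\infty$. Uniformly consistent estimators exist, but none is monotone. By Theorem 2, all of them satisfy $\log(e+n\epsilon\operatorname{Rev}_1)\gg d/(n\epsilon)$.

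### 6.1 Limitations and future work

Theorem 2 identifies an order and not a leading constant. Theorem 1 does not cover sequences on which $n\epsilon/d$ stays bounded. When $\epsilon<1/2$, our priors may vary the propensity, so we make no claim for unbalanced trials with known propensities. We do not analyze the numerical cost of Algorithm 2.

# Appendices

## A The deconvolved cell statistic

**Lemma 1** (Cell bounds). There is a universal $C_2$ such that, with $\Lambda=e^{C_2\omega^2}$ and $e_{ay}$ the coordinate vectors,
$$|T(N)|\le\Lambda,\qquad |T(N+e_{ay})-T(N)|\le\frac{\Lambda}{N_{a\cdot}+1}.$$
If the $N_{ay}$ are independent $\operatorname{Pois}(t_{ay})$ variables and $t=\min_at_{a\cdot}>0$, then
$$ET\in[0,1],\qquad \Big|ET-\max_a\frac{t_{a1}}{t_{a\cdot}}\Big|\le\frac C{\omega\sqrt t},\qquad \operatorname{Var}T\le\frac{4\Lambda^2}t .$$

*Proof.* 1. *Kernel bounds.* Fourier inversion gives
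$$(1+|z|^2)^3|H_\omega(z)|\le C\int|(1-\nabla^2)^3\hat H_\omega|\le e^{C\omega^2}.$$
Hence $\int(1+|z|)^3|H_\omega|\le e^{C\omega^2}$. Since $0\le\Phi\le1$, this bounds $T$.

The function $\Phi$ is Lipschitz, with $|\nabla_{ay}\Phi(z)|\le2\omega^2|z_{ay}|/(1+|z_a|^2)$ almost everywhere. In the convolution, use
$$|z_{ay}-w_{ay}|\le(1+|z_{ay}|)(1+|w_{ay}|),\qquad 1+|z_a|^2\le2(1+|z_a-w_a|^2)(1+|w_a|^2).$$
This gives $|\nabla_{ay}\Phi_\omega(z)|\le e^{C\omega^2}(1+|z_{ay}|)/(1+|z_a|^2)$.

2. *Increments and variance.* Raising $N_{ay}$ by one adds an independent standard exponential variable $\mathcal E$ to $\Gamma_{ay}$. Integrating the gradient bound shows that $\Phi_\omega$ changes by at most $e^{C\omega^2}(\sqrt{\mathcal E}+\mathcal E/2)/\Gamma_{a\cdot}$. Since $E\Gamma_{a\cdot}^{-1}=1/(N_{a\cdot}+1)$, the increment bound follows. The Poisson Poincaré inequality then gives
$$\operatorname{Var}T\le\sum_{a,y}t_{ay}E\{T(N+e_{ay})-T(N)\}^2\le\Lambda^2\sum_at_{a\cdot}\frac2{t_{a\cdot}^2}\le\frac{4\Lambda^2}t .$$

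3. *Mean.* If $N_{ay}\sim\operatorname{Pois}(u)$, then $\Gamma_{ay}$ has density $\sum_je^{-u-s}(us)^j/(j!)^2$ at $s>0$. This is the density of $|\sqrt u+Z_0|^2$ when $Z_0$ has density $g(z)=e^{-|z|^2}/\pi$.

The function $\Phi_\omega$ depends only on the four moduli, and $H_\omega*g=\omega^2k(\omega\,\cdot)$. Therefore
$$ET=E\,\Phi(z^\circ+Z/\omega)\in[0,1],\qquad z^\circ=(\sqrt{t_{ay}}),\quad Z\sim k^{\otimes4}.$$
The $a$th ratio in $\Phi(z)$ is the squared length of one projection of the unit vector in direction $(z_a,\omega^{-1})\in\mathbb R^5$. The ratio $t_{a1}/t_{a\cdot}$ is the same function of $(z_a^\circ,0)$. Normalizing two vectors $u,v$ leaves them at distance at most $2|u-v|/|v|$. So at $z=z^\circ+Z/\omega$ the two ratios differ by at most $4(|Z_a|+1)/(\omega\sqrt t)$. Taking expectations proves the bias bound. ∎

## B One-cell comparisons

### B.1 A single good arm against a tie

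For nonnegative integers $m_0,m_1$, put $\mathsf h(m_0,m_1)=m_0m_1/(m_0+m_1)$, with $\mathsf h(0,0)=0$.

**Lemma 2** (Approximate dominance). Fix $0<\delta<1/4$. Let $U$ have a continuous density $f$ on $\mathbb R$ supported in $[1/2-\delta,1/2+\delta]$. For real $m\ge2$, put $h=(1-\delta)/\sqrt{8\pi m}$. Consider two priors on the pair of arm means:

- **(Single good arm.)** A uniformly chosen arm has mean $U+h$, and the other has mean $0$.
- **(Tie.)** Both arms have mean $U$.

Let $S$ and $S'$ be the respective pairs of success counts from arm sizes $(m_0,m_1)$. There is a nonnegative $s(m)=o(m^{-1/2})$ such that
$$\Pr(S\in A)\le\Pr(S'\in A)+s(m)$$
for every upper set $A$ and all arm sizes with $\mathsf h(m_0,m_1)\le m$.

*Proof.* 1. *Enlarging the arms.* Adding one unit raises $\mathsf h$ by at most one, so we can enlarge the arms until $m-1<\mathsf h\le m$. The original counts arise by random subsampling. The probability that they fall in $A$ is an increasing $[0,1]$-valued function of the enlarged counts, hence an average of indicators of upper sets. It therefore suffices to treat enlarged arms. For these, $m_a>m-1$ and $m/m_0+m/m_1\to1$.

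2. *Reduction to thresholds.* We may assume $(0,0)\notin A$. Let $k_a$ be the least count such that $A$ contains the point with $k_a$ successes in arm $a$ and none in the other. Take $k_a=m_a+1$ if there is no such count. With $y_a=k_a/m_a$,
$$\Pr(S\in A)=\tfrac12\sum_a\Pr\{\operatorname{Bin}(m_a,U+h)/m_a\ge y_a\},$$
$$\Pr(S'\in A)\ge\Pr\{S_0'/m_0\ge y_0\ \text{or}\ S_1'/m_1\ge y_1\}.$$

3. *A smoothing expansion.* Put $\sigma=m^{-1/2}\to0$ and $\bar F(y)=\Pr(U\ge y)$, and let $y\to y^*$. Suppose $Z=Z_m$ has uniformly bounded conditional second moments given $U$. If $f(y^*)>0$, suppose also that its conditional law given $U=u_m$ converges to a fixed law with mean $z$ whenever $u_m\to y^*$. Then
$$\Pr(U+\sigma Z\ge y)=\bar F(y)+\sigma f(y^*)z+o(\sigma), \tag{3}$$
where the middle term is zero if $f(y^*)=0$. Indeed,
$$\frac{\Pr(U+\sigma Z\ge y)-\bar F(y)}{\sigma}=\int f(y-\sigma v)\big[\Pr(Z\ge v\mid U=y-\sigma v)-1\{v\le0\}\big]dv .$$
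By Chebyshev's inequality, the integrand is bounded by a constant times $\min\{1,v^{-2}\}$. Dominated convergence gives (3).

4. *Comparison.* Suppose the lemma fails, so that the excess probability is at least a fixed positive multiple of $\sigma$ along a sequence. Relabel the arms so that $y_0\le y_1$. Pass to a subsequence on which
$$y_a\to y_a^*,\qquad m/m_a\to\nu_a,\qquad (y_1-y_0)/\sigma\to\tau\in[0,\infty].$$
Then $\nu_0+\nu_1=1$. The central limit theorem and (3) give
$$\Pr(S\in A)=\tfrac12\sum_a\{\bar F(y_a)+hf(y_a^*)\}+o(\sigma). \tag{4}$$

Suppose $\tau=\infty$. Integrating $f$ over $[y_0,y_0+h]$ and $[y_1-h,y_1]$ gives
$$\bar F(y_0)-\bar F(y_1)\ge h\{f(y_0^*)+f(y_1^*)\}+o(\sigma).$$
So (4) is at most $\bar F(y_0)+o(\sigma)$. By (3), $\Pr(S_0'/m_0\ge y_0)=\bar F(y_0)+o(\sigma)$, a contradiction.

Suppose $\tau<\infty$. Then $y_0^*=y_1^*=y^*$, and (4) equals $\bar F(y_0)+f(y^*)(h-\sigma\tau/2)+o(\sigma)$. Put $Z_a=(S_a'/m_a-U)/\sigma$, and apply (3) at $y_0$ to
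$$Z=\max\{Z_0,\;Z_1-(y_1-y_0)/\sigma\}.$$
When $f(y^*)>0$, its limit is $\max\{\xi_0,\xi_1-\tau\}$, with independent $\xi_a\sim N(0,y^*(1-y^*)\nu_a)$. The limit has mean
$$-\frac\tau2+\frac12E|\xi_0-\xi_1+\tau|\ \ge\ -\frac\tau2+\sqrt{\frac{y^*(1-y^*)}{2\pi}}\ \ge\ -\frac\tau2+\frac h\sigma,$$
because $\sqrt{1-4\delta^2}\ge1-\delta$. Thus $\Pr(S'\in A)\ge\Pr(S\in A)-o(\sigma)$, again a contradiction. ∎

### B.2 A sign that the counts always favor

**Lemma 3** (Modulated Gaussian mixtures). Let $r\ge0$, let $j\ge0$ be an integer, and put
$$q_j(z)=e^{-|z-r|^2}\,e^{-2|z|^2}\frac{(2|z|^2)^j}{j!}.$$
Then $\big|\int q_j(z)e^{i\xi\cdot z}dz\big|\le e^{-|\xi|^2/24}\int q_j$ for every $\xi\in\mathbb R^2$.

*Proof.* Rotate so that $\xi$ points along the positive real axis. Up to a constant factor, $q_j=F^2$, where $F(z)=|\varphi(z)|e^{-3|z|^2/2}$ and $\varphi(z)=z^je^{r'z}$ for some $r'\in\mathbb C$. For fixed real $y$, the function
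$$x\mapsto\varphi(x+iy)\,\overline{\varphi(\bar x+iy)}\,e^{-3(x^2+y^2)+i|\xi|x}$$
is entire and has Gaussian decay in horizontal strips. Shift the contour from $x$ to $x+is$. With $z=x+iy$, the modulus becomes $F(z+is)F(z-is)e^{6s^2-|\xi|s}$. Apply Cauchy–Schwarz and take $s=|\xi|/12$. ∎

Let $\chi(s)=\{(s+1)_+-(s-1)_+\}/2$. This function is $1/2$-Lipschitz and takes values in $[0,1]$.

**Lemma 4** (Hidden sign). There are universal $c_0\in(0,1]$ and $\omega_0$ with the following property. For every $\omega\ge\omega_0$, there are a random $\zeta\in\mathbb C$ and a sign $\eta=\eta(\zeta)\in\{-1,1\}$ such that
$$E|\zeta|^2\le C,\qquad E[\eta\,\chi(\operatorname{Re}\zeta)]\le-c_0,\qquad E\eta\le Ce^{-\omega^2/25}.$$
Moreover, if $r\ge0$ and $J\mid\zeta\sim\operatorname{Pois}(2|r+\zeta/\omega|^2)$, then $\Pr(\eta=1\mid J)\ge1/2$.

*Proof.* 1. *A high-frequency function.* The function $\chi(\operatorname{Re}\zeta)$ is bounded and not smooth, so its distributional Fourier transform is not compactly supported. Hence it pairs nontrivially with a Schwartz function whose transform vanishes on the unit disc. Taking a real or imaginary part and rescaling gives a real such function $W$ with
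$$\int|W|=1,\qquad \int W(\zeta)\chi(\operatorname{Re}\zeta)\,d\zeta=-2c_0<0 .$$

2. *The prior.* Put
$$\theta=(2\pi)^{-2}e^{-\omega^2/24}\int|\hat W|,\qquad w(\zeta)=e^{-|\zeta|^2/\omega^2}\{W(\zeta)+\theta\}.$$
Let $\zeta$ have density $|w|/\int|w|$, and let $\eta=\operatorname{sign}w(\zeta)$. As $\omega\to\infty$, we have $\int(1+|\zeta|^2)|w-W|\to0$. This proves the first two bounds for large $\omega$, and also $\int|w|\ge1/2$.

3. *Positivity.* Fourier inversion and Lemma 3 give
$$\Big|\int q_j(z)W(\omega(z-r))\,dz\Big|\le\theta\int q_j .$$
Substituting $z=r+\zeta/\omega$ yields
$$0\le E[\eta1\{J=j\}]\le4\theta\omega^2\int q_j .$$
The left inequality is the conditional claim. Summing the right inequality over $j$ gives $E\eta\le4\pi\theta\omega^2\le Ce^{-\omega^2/25}$. ∎

## C Ordered couplings and the statistical lower bound

**Lemma 5** (Fixed-sample transfer). Let $t,t'$ be random intensity arrays on $[d]\times\{0,1\}^2$ with totals at least $T_0>0$ and normalizations $P,P'\in\mathcal D$. Suppose $N$ has independent Poisson entries with means $t$ given $t$, and likewise $N'$ given $t'$. Suppose also that
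$$N_{a\cdot,x}=N'_{a\cdot,x},\qquad N_{a1,x}\le N'_{a1,x}\qquad\text{for all }a,x.$$
Put $G_0=E\Psi(P)-E\Psi(P')$ and $\alpha=\Pr\{\operatorname{Pois}(T_0)<n\}$. If $G_0\ge\alpha$, there is an ordered coupling with
$$G\ge G_0-\alpha,\qquad K\le\frac n{1-\alpha}\,E\frac{\sum_{a,x}(N'_{a1,x}-N_{a1,x})}{|N|}.$$
Here $|N|$ is the total count and $0/0=0$. Outcomes differ only in arms where $N$ and $N'$ differ.

*Proof.* In each cell and arm, list the successes first in both arrays and pair the records. Apply one uniform random permutation to all the pairs. Condition on the common event $\{|N|\ge n\}$, which has probability at least $1-\alpha$, and keep the first $n$ pairs.

Given $t$ and $|N|$, the permuted records of $N$ are independent with law $P$, and likewise for $N'$. The result is therefore an ordered coupling. The gap bound follows from $|\Psi(P)-\Psi(P')|\le1$. Each pair is kept with probability $n/|N|$, which gives the cost bound. ∎

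**Theorem 4** (Worse samples from better populations).

**(a)** Along every sequence with $d/(n\epsilon)\to0$, there are ordered couplings with $G\ge(1-o(1))b$.

**(b)** For all $n,d,\epsilon$ and $0\le\gamma\le d$, there is an ordered coupling that changes only treated outcomes and satisfies
$$G\ge c\min\Big\{1,\sqrt{\frac d{n\epsilon\log(e+\gamma)}}\Big\},\qquad \frac{\gamma K}{n\epsilon}\le\frac G2 .$$

## D Proofs of the main results

### Proof of Theorem 1

Inequality (2) and Theorem 4(a) give $\sqrt{\mathfrak R^{\rm tot}(\rho b)}\ge\{(1-\rho)_+/2-o(1)\}b$.

For the upper bound, take $\omega^2=(\log d)/(2C_1)$. Theorem 3(b) gives $\operatorname{Risk}(V_\omega)=o(b^2)$. Let $V$ be the projection of $V_\omega$ onto $[V^{\rm mon}-\rho b/2,\,V^{\rm mon}+\rho b/2]$. Since $V^{\rm mon}$ is monotone, $\operatorname{Rev}(V)\le\rho b$. Projection is a contraction, so
$$|V-\Psi|\le|V_\omega-\Psi|+\frac{(1-\rho)_+b}{2}+\big(|V^{\rm mon}-\Psi|-b/2\big)_+ .$$
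Theorem 3(a) completes the proof. For $\rho=0$ we have $V=V^{\rm mon}$. ∎

### Proofs of Theorem 2 and Corollary 1

For $\gamma\le d$, inequality (2) and Theorem 4(b) give $\sqrt{\operatorname{Risk}(V)}\ge G/4$. This uses the constraint only on treated outcomes. For $\gamma>d$, use (1).

For the upper bound, the constant estimator $1/2$ handles saturation and the case $n=1$. If $\min\{\gamma,d\}<e^{2C_1}$, then $\ell$ is bounded and $V^{\rm mon}$ suffices. Otherwise use $V_\omega$ with $\omega^2=\log\min\{\gamma,d\}/(2C_1)$. Then $\omega^2\ge c\ell$, and $e^{C_1\omega^2}=\sqrt{\min\{\gamma,d\}}$ is at most both $\gamma$ and $Cd/\ell$. Theorem 3(b) now proves Theorem 2.

Part 1 of the corollary is immediate, and part 2 follows from (2) and Theorem 4(a). For part 3, apply Theorem 2 with $\gamma=n\epsilon\operatorname{Rev}_1(V)$. The risk tends to zero, so eventually $\log(e+\gamma)\ge(c/C_0)\log(ed)$. ∎

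### Proof of Theorem 3

1. *Design moments.* Put $W_x=N_xv_x$. For $Z\sim\operatorname{Bin}(N,q)$,
$$E\frac1{Z+1}\le\frac1{(N+1)q},\qquad E\frac1{(Z+1)^2}\le\frac2{(N+1)^2q^2}.$$
Given the covariates, the $W_x$ are therefore independent, with means at most $1/[\epsilon(1-\epsilon)]$ and second moments at most $8/\epsilon^2$. Cauchy–Schwarz gives $\hat b^2\le\sum_xW_x/(8\pi n)$. Hence
$$E\hat b^2\le b^2,\qquad E(\hat b-b)_+^2\le E(\hat b^2-b^2)_+\le Cb^2/\sqrt d. \tag{5}$$

2. *Plug-in decomposition.* Condition on covariates and treatments. Let $\beta_x$ be the conditional mean of $\max_a\hat\mu_{ax}-\max_a\mu_{ax}$. This difference has conditional second moment at most $v_x$, and the cells are conditionally independent. Also, $\sum_x(N_x/n)\max_a\mu_{ax}$ has mean $\Psi$ and variance at most $1/n$. Thus
$$V^{\rm pl}-\Psi=\beta+\mathcal R,\qquad \beta=\sum_x\frac{N_x}n\beta_x,\qquad E\mathcal R^2\le\frac1n+E\sum_x\frac{N_xW_x}{n^2}\le\frac3{n\epsilon}.$$
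Since $|\beta|\le\sqrt{8\pi}\,\hat b$, the first claim of (a) follows.

3. *The sharp bias interval.* Fix $\delta>0$, and suppose both arms of cell $x$ contain at least $M_0\ge1$ units. Put $D=(\hat\mu_{1x}-\mu_{1x})-(\hat\mu_{0x}-\mu_{0x})$. Conditionally, Jensen's inequality and subadditivity of the maximum give $0\le\beta_x\le E|D|/2$.

The variable $D/\sqrt{v_x}$ has variance at most $(1+1/M_0)/4$. It is a sum of independent centered terms bounded by $\sqrt{M_0+1}/M_0$. As $M_0\to\infty$, every subsequential limit is therefore centered normal with variance at most $1/4$, and first absolute moments converge. So $M_0=M_0(\delta)$ can be chosen to make $\beta_x\le(1+\delta)\sqrt{v_x/(8\pi)}$.

In every other cell $v_x\ge1/M_0$. These cells have total empirical mass $Q\le M_0\sum_xW_x/n$, so $EQ^2\le CM_0^2b^4=o(b^2)$. We obtain $-Q\le\beta\le(1+\delta)\hat b+Q$, and therefore
$$|V^{\rm mon}-\Psi|-b/2\le\delta\hat b+(\hat b-b)_+/2+Q+|\mathcal R| .$$
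By (5) and $d\to\infty$, the right side has $L^2$ norm at most $\delta b+o(b)$, uniformly over $\mathcal D$. Letting $\delta\to0$ proves (a).

4. *Sensitivity of $V_\omega$.* Changing an outcome leaves all the weights unchanged. By Lemma 1, applied twice, it changes the affected $T(\mathbf N_x)$ by at most $4\Lambda/(N_{a\cdot,x}+1)$. The output therefore changes by at most $4B\Lambda/(n\epsilon)$. Projection and averaging preserve this bound.

5. *Risk without the weight cap.* Extend the second half of the sample to an infinite one, so that $M$ is unrestricted. The counts are then independent Poisson variables, independent of $\hat p$, with arm intensities at least $n\epsilon p_x/8$. Null cells contribute nothing. Write $T_x=T(\mathbf N_x)$ and $\bar T_x=ET_x$. Then
$$\sum_x\hat p_xT_x-\Psi=\sum_x\hat p_x(T_x-\bar T_x)+\sum_x(\hat p_x-p_x)\bar T_x+\sum_xp_x(\bar T_x-\max_a\mu_{ax}).$$
By Lemma 1, the three terms have second moments at most
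$$\sum_x\Big(p_x^2+\frac{p_x}{n_1}\Big)\operatorname{Var}T_x\le\frac{C\Lambda^2}{n\epsilon},\qquad \frac1{n_1},\qquad \frac{Cd}{n\epsilon\omega^2}.$$

6. *The weight cap.* Since $\sum_x(\hat p_x-c_x)_+\le1$, capping adds an error with second moment at most $\Lambda^2\sum_xE(\hat p_x-c_x)_+$. The inequality $(v-c/2)_+\le v^2/(2c)$ gives
$$(\hat p_x-c_x)_+\le\frac{(\hat p_x-p_x)^2}{2c_x}+\frac{p_x^2}{2c_x}1\{c_x<2p_x\}.$$
We have $Ec_x^{-1}\le16/(Bp_x)$, so the first term has mean at most $8/(Bn_1)$.

Put $u=n\epsilon p_x$. The event $c_x<2p_x$ forces an arm count below $u/16$, which has probability at most $2e^{-u/64}$. As $c_x\ge B/(n\epsilon)$, the second term has mean at most $u^2e^{-u/64}/(Bn\epsilon)$. The capping error thus has second moment at most $C\Lambda^2d/(Bn\epsilon)\le Cd/(n\epsilon\omega^2)$.

Finally, overflow has probability at most $C/n$ and squared loss at most one. Projection and averaging do not increase risk. This proves (b). ∎

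### Proof of Theorem 4(a)

1. *Cell types.* Fix $0<\delta<1/4$, and put
$$\kappa=1+\delta,\qquad \lambda=\kappa n/d,\qquad (\lambda_0,\lambda_1)=\lambda(1-\epsilon,\epsilon),\qquad m=\kappa^2\lambda\epsilon(1-\epsilon).$$
Then $m\to\infty$. Take $h$ and $s(m)$ from Lemma 2, so that $h=(1-\delta)\kappa^{-3/2}b$. With $c_\delta=\kappa\log\kappa-\delta>0$, set
$$w=\max\{s(m),e^{-c_\delta\lambda_1}\}=o(b).$$

Draw the cells independently. With probability $1-3w$, a cell is *regular*. It has arm intensities $(\lambda_0,\lambda_1)$, with the single-good-arm prior for $P$ and the tie prior for $P'$.

Otherwise the cell is *auxiliary*. Both its means are $0$ for $P$ and $1$ for $P'$. Its arm intensities are one of
$$(\lambda_0,\lambda_1),\qquad(\kappa\lambda_0,\kappa\lambda_1),\qquad(\lambda_0,\kappa\lambda_1),$$
each with probability $w$. The third pair satisfies overlap when $\kappa\epsilon^2\le(1-\epsilon)^2$. When this condition fails, replace it by the second pair.

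2. *Posterior odds.* The Poisson arm sizes $(m_0,m_1)$ have the same law under both priors. Given them, the odds that the cell is auxiliary are at least $w$, because of the first auxiliary type. We claim that the odds are at least one when $\mathsf h(m_0,m_1)>m$.

If $m_0+m_1>\kappa\lambda$, the second type has likelihood ratio $\kappa^{m_0+m_1}e^{-\delta\lambda}\ge e^{c_\delta\lambda}$ against a regular cell. This suffices.

Suppose instead that $m_0+m_1\le\kappa\lambda$. Then $m<\mathsf h\le\kappa\lambda/4$, so
$$\kappa\epsilon^2\le\kappa\epsilon(1-\epsilon)<1/4\le(1-\epsilon)^2,$$
and the third type is present. Also $m_1>\kappa\lambda_1$, since otherwise
$$\mathsf h\le m_1\{1-m_1/(\kappa\lambda)\}\le\kappa\lambda\epsilon(1-\epsilon)\le m .$$
The third type therefore has likelihood ratio at least $e^{c_\delta\lambda_1}$. This proves the claim.

3. *Exact dominance.* Condition on the arm sizes, and let $A$ be a nonempty upper set that omits $(0,0)$. The success counts of an auxiliary cell never lie in $A$ under the first prior and always lie in $A$ under the second. For a regular cell, the excess probability under the first prior is at most $s(m)$ if $\mathsf h\le m$, and at most one otherwise.

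By step 2, the auxiliary cells cover this excess in both cases. Strassen's theorem therefore couples the success counts in increasing order. Do this independently in each cell, and draw each intensity array from its posterior given its own counts. The resulting arrays meet the distributional conditions of Lemma 5 with $T_0=\kappa n$.

4. *The gap.* Every normalized cell mass is at most $\kappa/d$. The expected auxiliary mass $q$ is thus at most $3\kappa w$, and
$$G_0=h(1-q)-q=h-o(b).$$
Also $\alpha\le e^{-\delta^2n/(2\kappa)}=o(b)$, because $b\ge(\pi n)^{-1/2}$. Lemma 5 gives $G\ge(1-\delta)\kappa^{-3/2}b-o(b)$. Let $\delta\to0$ sufficiently slowly. ∎

### Proof of Theorem 4(b)

1. *Parameters.* For universal constants $A_0$ and $R_0\ge2$ chosen below, put
$$\omega^2=A_0\log(e+\gamma),\qquad \lambda=\max\Big\{\frac{2n\epsilon}d,\frac{R_0^2}{\omega^2}\Big\},\qquad R=\omega\sqrt\lambda,\qquad \Delta=\frac{2\lambda}R .$$
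In each cell, independently draw $(\zeta,\eta)$ from Lemma 4, and set $U=|\sqrt\lambda+\zeta/\omega|^2$. For a label $\beta\in\{0,1\}$, use the intensities
$$t_{11}=U+\beta\Delta,\qquad t_{10}=\lambda+(1-\beta)\Delta,\qquad t_{00}=t_{01}=\tfrac12\{t_1(U)+\lambda(1-2\epsilon)/\epsilon\},$$
where $t_1(u)=u+\lambda+\Delta$. The cell total is $\tau(U)=2U+2\Delta+\lambda/\epsilon$, and the propensity $t_1/\tau$ lies in $[\epsilon,1/2]$. The prior for $P$ uses $\beta=(1-\eta)/2$. The prior for $P'$ uses $\beta'=(1+\eta)/2$.

2. *Coupling the counts.* Generate each cell from two independent parts. The first consists of $J\sim\operatorname{Pois}(2U)$ units, allocated to the atoms $11,01,00$ with probabilities $1/2,1/4,1/4$. The second consists of Poisson counts with nonrandom means totaling $2\Delta+\lambda/\epsilon$. It includes a batch of $\operatorname{Pois}(\Delta)$ treated units whose common outcome is the label.

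Use the same $J$, the same allocation, and the same second part for both priors. Lemma 4 gives
$$\Pr(\beta=1\mid J)\le1/2\le\Pr(\beta'=1\mid J).$$
Couple the labels given $J$ so that $\beta\le\beta'$. Then $\Pr(\beta\ne\beta')=E\eta$. On each side, draw $\zeta$ from its posterior given $J$ and that side's label. The arrays meet the distributional conditions of Lemma 5 with $T_0=d\lambda/\epsilon\ge2n$.

The labels are independent of the second parts. The expected share of one batch among all second-part units is at most $\epsilon\Delta/(d\lambda)$. The bounds in Lemma 5 therefore become
$$K\le\frac{2n\epsilon\,E\eta}{(1-\alpha)R},\qquad \alpha\le e^{-T_0/8}\le e^{-d\lambda/4}. \tag{6}$$

3. *The gap.* The larger arm mean in a cell is
$$\frac12+\frac{\{U-\lambda+(2\beta-1)\Delta\}_+}{2t_1(U)}.$$
The quantity $G_0$ depends only on the two marginal priors, so we may compute it with the same $\zeta$ on both sides. Let $T_-$ be the total intensity of the other cells, and put
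$$a(u)=\frac{\tau(u)}{\{\tau(u)+T_-\}\,t_1(u)}.$$
Then
$$G_0=d\Delta\,E\big[-\eta\,a(U)\,\chi((U-\lambda)/\Delta)\big].$$

Since $\tau\ge2t_1$, we have $-1/t_1\le(\log a)'\le0$. So $a(u)/a(\lambda)$ lies between $1$ and $t_1(\lambda)/t_1(u)$, and hence $|a(u)/a(\lambda)-1|\le|u-\lambda|/\lambda$. Moreover,
$$\frac{U-\lambda}\Delta=\operatorname{Re}\zeta+\frac{|\zeta|^2}{2R},\qquad \frac{|U-\lambda|}\lambda\le\frac{2|\zeta|}R+\frac{|\zeta|^2}{R^2}.$$
By Lemma 4, the expectation in $G_0$, conditional on $T_-$, is at least $a(\lambda)(c_0-C/R)$.

For $R_0$ large, this is at least $c_0a(\lambda)/2$, and also $EU\le2\lambda$. Jensen's inequality and $t_1(\lambda)\le3\lambda$ then give $Ea(\lambda)\ge1/(6d\lambda)$. Thus $G_0\ge c_1/R$, where $c_1=c_0/6$.

4. *Calibration.* First choose $A_0$ so large that $\omega\ge\omega_0$ and $\gamma E\eta\le c_1/16$ for all $\gamma\ge0$. This is possible because $E\eta\le C(e+\gamma)^{-A_0/25}$.

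Since $\gamma\le d$, we have $\omega^2\le A_0d$, and so $d\lambda\ge R^2/A_0$. Now choose $R_0$ so large that step 3 holds and $e^{-R^2/(4A_0)}\le c_1/(2R)$ for all $R\ge R_0$. Lemma 5 and (6) give
$$G\ge\frac{c_1}{2R},\qquad \frac{\gamma K}{n\epsilon}\le\frac{4\gamma E\eta}R\le\frac G2 .$$
Finally, $R^2=\max\{2A_0n\epsilon\log(e+\gamma)/d,\ R_0^2\}$, which gives the stated gap. ∎

## References

[S] Source manuscript on the minimax risk of the optimal treatment value with many cells and shrinking overlap. Title and authors are not shown in the copy consulted.

Acharya, J., Kamath, G., Sun, Z., and Zhang, H. (2018). INSPECTRE: Privately estimating the unseen. arXiv:1803.00008.

Archive (2026). Fixed-overlap minimax rate, Theorem 3, as cited in [S].

Berger, C. A., and Coburn, L. A. (1986). Toeplitz operators and quantum mechanics. *J. Funct. Anal.* 68.

Blumenthal, S., and Cohen, A. (1968). Estimation of the larger translation parameter. *Ann. Math. Statist.* 39.

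Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Hirano, K., and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.

Iverson, V., Kamath, G., Mouzakis, A., and Smith, A. (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.

Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64.

Kiesel, T., and Vogel, W. (2010). Nonclassicality filters and quasiprobabilities. *Phys. Rev. A* 82.

Koch, B., Chou, W., Bibaut, A., and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.

Laska, E. M., and Meisner, M. J. (1989). Testing whether an identified treatment is best. *Biometrics* 45.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

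Perlman, M. D., and Wu, L. (1999). The emperor's new tests. *Statist. Sci.* 14.

Stefanski, L. A., and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics* 21.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.
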